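# Low-Degree Embeddings under Misalignments: Near-Linear Distortion for Edit and Shift Distances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Andoni, Goldberger, McGregor and Porat showed that a linear embedding of edit distance into $\ell_1$ has distortion $\Omega(n)$. Unrestricted embeddings achieve distortion $n^{o(1)}$. We determine how far the lower bound extends when the coordinates of the embedding may be polynomials of degree $d$.

For binary strings of length $n$ and $\log^2 n\le d\le n$, the least distortion of a degree-$d$ embedding of edit distance is $n/d^{\Theta(1)}$ if the target is $\ell_1$. It is $n/2^{\Theta(\sqrt{\log n\log d})}$ if the target may be any normed space, and this second formula also holds for the shift distance. The lower bounds have versions for every $d\ge1$, for both distances, and for every alphabet with at least two letters. In particular, degree $n^{o(1)}$ forces distortion $n^{1-o(1)}$, whatever the norm and the dimension.

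**Keywords:** edit distance; shift distance; metric embeddings; polynomial method; lower bounds

## 1. INTRODUCTION

A common way to compare two strings is to turn each into a vector of features and measure the distance between the vectors. The features are usually weighted counts of small patterns, such as substrings [4, 19], gapped substrings [6], or subsequences [14]. We ask how well features of this kind can represent distances that tolerate misalignment.

**Edit Distance and Shift Distance.** For strings $x,y$ of length $n$, let $\mathrm{ed}(x,y)$ be the least number of insertions, deletions and substitutions that turn $x$ into $y$. Let $\mathrm{sh}(x,y)$ be the least Hamming distance from $x$ to a rotation of $y$. A map $f$ into a normed space embeds a distance $\rho$ with *distortion* $D$ if, for some $\lambda>0$,
$$\lambda\rho(x,y)\le\|f(x)-f(y)\|\le D\lambda\rho(x,y)\qquad\text{for all }x,y.$$

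The identity map embeds binary edit distance into $\ell_1$ with distortion at most $n$. Ostrovsky and Rabani [18] achieved $2^{O(\sqrt{\log n\log\log n})}$. After the lower bounds of Khot and Naor [11] and Krauthgamer and Rabani [12], recent preprints [16, 17] match this up to the constant in the exponent. For the shift distance, distortion $O(\log^2n)$ follows from [2]. Like every finite metric, both distances embed isometrically into $\ell_\infty$.

**The Degree of an Embedding.** A map $f$ from strings to a real normed space $X$ has *degree at most $d$* if it is a sum of terms, each depending on at most $d$ positions. For binary strings this means
$$f(u)=\sum_{|S|\le d}c_S\prod_{i\in S}u_i,\qquad c_S\in X.$$
The positions in a term may be arbitrarily far apart. The definition covers all weighted counts of patterns with at most $d$ letters, followed by any linear map. It also covers coordinates computed by $d$ adaptive queries.

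Andoni, Goldberger, McGregor and Porat [1, Corollary 14] proved that linear embeddings of edit distance into $\ell_1$ have distortion $\Omega(n)$. They deduce this from a sketching lower bound over an alphabet of size $n^3$. Their argument modifies a string through its sketch, which depends on linearity.

A small increase in degree can matter a great deal. On permutations, the embedding of Charikar and Krauthgamer [7] has degree two and distortion $O(\log n)$. For general strings and $d\ge2$, we know of no earlier lower bound beyond those for unrestricted embeddings. Those bounds are subpolynomial for $\ell_1$, and there are none for $\ell_\infty$.

Restricted access to the input has been studied for estimating edit distance [3] and for hashing under shifts [5]. These works bound the number of queries made by an entire algorithm, whereas a low-degree embedding may use every symbol.

### 1.1 Our Results and Discussion

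We obtain two trade-offs between degree and distortion.

1. *Embeddings into $\ell_1$.* Every degree-$d$ embedding of $\mathrm{ed}$ or $\mathrm{sh}$ into $\ell_1$ has distortion $\Omega(n/(d^8\log^9n))$ (Theorem 8). For $d\le n^{1/3}$, binary edit distance has a degree-$d$ embedding with distortion $O(n\log(2d)/d)$ (Theorem 4). The optimum for binary edit distance is therefore
$$n/d^{\Theta(1)}\qquad(\log^2n\le d\le n).$$

2. *Embeddings into arbitrary norms.* Every degree-$d$ embedding of $\mathrm{ed}$ or $\mathrm{sh}$ into a normed space has distortion at least $n/2^{O(\sqrt{\log n\log 2d})}$ (Theorem 9). Embeddings into $\ell_\infty$ match this when $d\ge\log^2n$ (Theorem 6). For both distances on binary strings, the optimum is therefore
$$n/2^{\Theta(\sqrt{\log n\log d})}\qquad(\log^2n\le d\le n).$$

Thus the lower bound of [1] survives up to polylogarithmic degree at the cost of a polylogarithmic factor. It survives up to degree $n^{o(1)}$, in every norm, at the cost of a factor $n^{o(1)}$. Distortion $n^{1-\Omega(1)}$ becomes possible exactly when the degree is $n^{\Omega(1)}$. In particular, any embedding with the guarantees of [18] or [2] must have polynomial degree.

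The lower bounds use binary strings, so they hold over larger alphabets by restriction. They extend to powers of the two distances and to randomized embeddings into Hamming space that make few queries per output symbol (Corollary 12). The upper bounds are meant to show tightness, and we make no attempt to keep their dimension small.

## 2. TECHNIQUES AND PRELIMINARIES

We write $[n]=\{0,\dots,n-1\}$ and use $\mathrm{Ham}$ for Hamming distance. The base of $\log$ is two. Throughout, $n$ exceeds a sufficiently large absolute constant and $1\le d\le n$.

### 2.1 Our Techniques

A *slide* deletes the first symbol of a string and appends an arbitrary symbol. The result is within edit distance $2$ and shift distance $1$ of the original. Call $f$ *steady* if a slide changes its value by at most $1$ in norm. Every embedding of either distance is steady after rescaling. We look for two distant strings that a steady map of low degree must place close together. The low cost of shifting also underlies the lower bounds of [11, 12].

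**The Quadratic Case.** Let $f$ be steady and of degree at most two. For $\beta\in\{0,1\}^7$, let $F(\beta)$ be the value of $f$ on $\beta$ repeated to length $n$. Rotating $\beta$ amounts to a slide, so $F(\beta)$ is within $6$ of the average of $F$ over the rotations of $\beta$. This average is a rotation-invariant quadratic, so it depends only on the cyclic correlations $\sum_i\beta_i\beta_{i+k}$.

The words $1101000$ and $1011000$ have the same correlations. Their repetitions therefore have images within distance $12$. Yet these repetitions share no substring of length $7$, so they are at edit and shift distance $\Omega(n)$. Hence degree two forces distortion $\Omega(n)$ in every norm.

This argument cannot go far. Correlations of order at most six determine a periodic integer sequence up to a shift [9].

**Higher Degree.** We instead interleave several sparse periodic sequences whose periods involve distinct primes. Two disjoint windows of the resulting sequence share no long substring, but they are joined by a long chain of slides. We show that the changes of $f$ along this chain almost entirely cancel. (Words parametrized by finite circles also appear in the unrestricted lower bounds of [17].)

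To see the cancellation, we expand $f$ into interactions among the periodic sequences. An interaction among many of them has a long period, and so has a long time to drift. Its change in one step, however, is a high-order coefficient of a bounded polynomial. Markov's inequality shows that these coefficients are small enough to offset the long period, up to a factor $O(d^2)$ per sequence. In $\ell_1$ we prevent this loss from compounding by placing the sequences at random offsets.

**Upper Bounds.** Following Ostrovsky and Rabani [18], we sum a feature over overlapping windows in each block of the string. For $\ell_1$, the feature records $d$ random positions. For $\ell_\infty$, each coordinate can be tailored to one pair of strings. We use a decision tree in which many leaves distinguish the windows of one string from those of the other.

### 2.2 Polynomial and Number Theory Preliminaries

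Markov's inequality states that a real polynomial $g$ of degree at most $d$ satisfies $\max_{[0,1]}|g'|\le2d^2\max_{[0,1]}|g|$. Its use on the Boolean cube is standard; see [15], and [8] for vector-valued functions. We need a version for mixed derivatives.

**Lemma 1 (Mixed Coefficients).** *Let $A$ be finite, and let $h:\{0,1\}^A\to X$ have degree at most $d$ and satisfy $\|h(\beta)\|\le1$ for all $\beta$. Let $A_1,\dots,A_j$ be disjoint nonempty subsets of $A$. For $a\in A_1\times\dots\times A_j$, let $c(a)$ be the coefficient of $\beta_{a_1}\cdots\beta_{a_j}$ in the multilinear expansion of $h$. Then for all $v_t:A_t\to[-1,1]$,*
$$\Big\|\sum_a c(a)\prod_{t=1}^jv_t(a_t)\Big\|\le(4d^2)^j.$$
*If $X=\mathbb R$ and the $v_t$ take complex values of modulus at most $1$, the bound is $(8d^2)^j$.*

*Proof.* By composing with a linear functional of norm one, we may assume $X=\mathbb R$. On $[0,1]^A$, the multilinear extension of $h$ is a convex combination of values of $h$, so it is bounded by $1$.

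First suppose that every $v_t$ takes values in $[0,1]$, and extend it by zero to $A$. The polynomial
$$g(s_1,\dots,s_j)=h(s_1v_1+\dots+s_jv_j)$$
has degree at most $d$ and is bounded by $1$ on $[0,1]^j$. Applying Markov's inequality to each variable in turn gives $|\partial_1\cdots\partial_jg(0)|\le(2d^2)^j$. This derivative is the sum in the statement.

A real $v_t$ is a difference of two $[0,1]$-valued functions. A complex $v_t$ is a combination of four, with coefficients of modulus one. Expanding costs a factor $2^j$ or $4^j$, respectively. ∎

In $\ell_1$, the coefficients themselves are small on average. The proof is the iterated Khintchine argument that goes back to Littlewood [13].

**Lemma 2 (Coefficients in $\ell_1$).** *In Lemma 1, if $X=\ell_1$ and $a$ is uniformly random, then*
$$\mathbb E_a\|c(a)\|\le\prod_{t=1}^j\frac{7d^2}{\sqrt{|A_t|}}.$$

*Proof.* Let $Z=\sum_{i=1}^k\varepsilon_ir_i$, where the $r_i$ are real and the $\varepsilon_i$ are independent random signs. Since $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, Hölder's inequality gives $(\mathbb E|Z|)^2\ge\mathbb EZ^2/3$. By Cauchy–Schwarz, $\sum_i|r_i|\le\sqrt{3k}\,\mathbb E|Z|$. Summing over coordinates, vectors $c_1,\dots,c_k\in\ell_1$ satisfy
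$$\sum_i\|c_i\|\le\sqrt{3k}\;\mathbb E\Big\|\sum_i\varepsilon_ic_i\Big\|.$$
Apply this once for each index of $a$, with fresh signs, and then apply Lemma 1:
$$\sum_a\|c(a)\|\le\prod_t\sqrt{3|A_t|}\cdot\mathbb E\Big\|\sum_ac(a)\prod_t\varepsilon_t(a_t)\Big\|\le\prod_t4d^2\sqrt{3|A_t|}.$$
Divide by $\prod_t|A_t|$ and use $4\sqrt3<7$. ∎

**Lemma 3 (Choice of Primes).** *There are $m$ distinct primes, with product $Q\ge2n$ and maximum $P$, in each of the following regimes:*

1. *$m$, $P$ and $\log Q$ are all $O(\log n)$;*
2. *$m\ge1$ is prescribed and $P\le2^{m+2}n^{1/m}$.*

*Proof.* For the first regime, take the shortest initial segment of the primes with product at least $2n$, and apply Chebyshev's estimates [10]. For the second, let $k=\lceil(2n)^{1/m}\rceil\le4n^{1/m}$. Bertrand's postulate gives a prime in $(2^tk,2^{t+1}k]$ for each $t\in[m]$. ∎

## 3. UPPER BOUNDS

We begin with an embedding into $\ell_1$, and then improve the distortion by allowing the target to be $\ell_\infty$.

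### 3.1 The Basic Embedding

**Theorem 4 (Embedding into $\ell_1$).** *For $d\le n^{1/3}$, edit distance on $\{0,1\}^n$ has an embedding into $\ell_1$ of degree at most $d$ and distortion $O(n\log(2d)/d)$.*

**Embedding Outline.** One part of the embedding samples the string directly and handles small distances. A second part samples overlapping windows and handles large distances.

To define the windows, fix an integer $R\ge1$ with $12R^2\le n$. Put $N=\lfloor n/R\rfloor$ and $L=N-R$. Cut a string $u$ into $R$ blocks of length $N$, leaving fewer than $R$ symbols at the end. For $k,\tau\in[R]$, let $u^{k,\tau}$ be the substring of length $L$ starting at $kN+\tau$. It lies inside block $k$.

**Lemma 5 (Windows).**

1. *If the maps $g_k:\{0,1\}^L\to X$ take values of norm at most $1$, then*
$$G(u)=\frac1{4R}\sum_{k,\tau\in[R]}g_k(u^{k,\tau})$$
*satisfies $\|G(u)-G(v)\|\le\mathrm{ed}(u,v)$.*
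2. *Suppose $\mathrm{ed}(x,y)=\eta n\ge12R^2$. Call block $k$ far if $\mathrm{Ham}(x^{k,\tau},y^{k,\tau'})\ge\eta L/4$ for all $\tau,\tau'\in[R]$. Then at least $\eta R/2$ blocks are far.*

*Proof.* For the first part, fix an alignment with $e=\mathrm{ed}(u,v)$ edits. At most $e$ blocks of $u$ contain an edit, and each contributes at most $2R$ to the difference of the two sums. Any other block occurs intact in $v$, displaced by some $\delta$ with $|\delta|\le e$. For such a block, $u^{k,\tau}=v^{k,\tau+\delta}$ whenever $\tau,\tau+\delta\in[R]$, so it contributes at most $2e$. The total is at most $4Re$.

For the second part, let $\phi$ be the number of far blocks. A block of $x$ that is not far can be turned into the corresponding block of $y$ with $R$ deletions, at most $\eta L/4$ substitutions, and $R$ insertions. A far block costs at most $N$. Hence
$$\eta n\le R+2R^2+\eta n/4+\phi n/R\le\eta n/2+\phi n/R.\qquad∎$$

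**Details and Analysis.** For a binary string $u$ of length $l$, define
$$\pi(u)=l^{-d}\sum_{S\in[l]^d}\mathbf e_{S,\,u|_S}\in\ell_1,$$
where $u|_S$ lists the symbols at the positions in $S$, and the $\mathbf e$'s are distinct standard basis vectors. The map $\pi$ has degree at most $d$, and $\|\pi(u)\|=1$.

Take $R=d$, and let each $g_k$ be a copy of $\pi$ on its own set of coordinates. The embedding is
$$f(u)=\tfrac12\pi(u)\oplus G(u).$$
The first summand has diameter at most $1$. By Lemma 5, $\|f(x)-f(y)\|\le2\,\mathrm{ed}(x,y)$.

For the other direction, let $\mathrm{ed}(x,y)=\eta n>0$ and put $\eta_1=12\log(2d)/d$.

Suppose $\eta\le\eta_1$. Since $\mathrm{Ham}(x,y)\ge\eta n$,
$$\tfrac12\|\pi(x)-\pi(y)\|=\Pr_S[x|_S\ne y|_S]\ge1-e^{-\eta d}\ge\tfrac12\min(1,\eta d)\ge\frac{\mathrm{ed}(x,y)}{2\eta_1n}.$$

Now suppose $\eta>\eta_1$. Then $\eta n\ge12n/d\ge12R^2$, so at least $\eta R/2$ blocks are far. Fix one of them. The probability that some window of $x$ and some window of $y$ in this block agree on a random $S\in[L]^d$ is at most $R^2e^{-\eta d/4}\le1/2$. When no two agree, the two histograms of sampled patterns are at distance $2R$. Therefore
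$$\|G(x)-G(y)\|\ge\frac1{4R}\cdot\frac{\eta R}2\cdot R=\frac d{8n}\,\mathrm{ed}(x,y).$$
This proves Theorem 4. ∎

### 3.2 Improving the Distortion in $\ell_\infty$

**Theorem 6 (Embedding into $\ell_\infty$).** *For $\log^2n\le d\le n$, each of $\mathrm{ed}$ and $\mathrm{sh}$ on $\{0,1\}^n$ has an embedding into $\ell_\infty$ of degree at most $d$ and distortion $n/2^{\Omega(\sqrt{\log n\log d})}$.*

The next lemma supplies the coordinates. Each round of its construction adds $b$ to the degree and multiplies the separation by $b$.

**Lemma 7 (Separating Two Lists).** *Let $\mathcal U,\mathcal V$ be nonempty lists of vectors in $\{0,1\}^L$, with repetitions allowed and $M$ members in total. Suppose $\mathrm{Ham}(u,v)\ge\eta L>0$ for all $u\in\mathcal U$ and $v\in\mathcal V$. Let $b\ge2$ and $j\ge0$ be integers with $M\ge(6b^2/\eta)^j$, and put $\Delta=jb+\log M$. Then there is $g:\{0,1\}^L\to[-1,1]$ of degree at most $\Delta$ such that*

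1. *$\sum_{u\in\mathcal U}g(u)-\sum_{v\in\mathcal V}g(v)\ge b^j$;*
2. *flipping one bit of any input changes $g$ by at most $4\Delta/(\eta L)$.*

*Proof.* We grow a random decision tree. Each node carries the list $Z$ of members that reach it. A leaf outputs the sign of $|Z\cap\mathcal U|-|Z\cap\mathcal V|$, and its *score* is the absolute value of this difference. For the function computed by the tree, the left side of item 1 is the total score of the leaves.

Call a nonempty $Z$ *lopsided* if one of $\mathcal U,\mathcal V$ supplies less than a third of it. A lopsided leaf has score greater than $|Z|/3$, and hence at least $1$.

Suppose $Z$ is nonempty and not lopsided. Let $\mu_i$ be the fraction of $Z$ holding the less common value at coordinate $i$. For independent uniform $u\in Z\cap\mathcal U$ and $v\in Z\cap\mathcal V$, we have $\Pr[u_i\ne v_i]\le3\mu_i$. The average of these probabilities over $i$ is at least $\eta$. So at least $\eta L/2$ coordinates have $\mu_i\ge\eta/6$. To *split* $Z$, query one of these coordinates, chosen uniformly at random. Both children have at least $\eta|Z|/6$ members.

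We claim that a node with $|Z|\ge(6b^2/\eta)^r$ can be grown into a subtree of depth at most $rb+\log|Z|$ and score at least $b^r$, whatever the random choices.

For $r=0$, split and pass to the smaller child until the list is lopsided. This takes at most $\log|Z|$ steps, since a singleton is lopsided.

For $r\ge1$, repeat the following up to $b-1$ times. Take the largest current leaf of the subtree, which has at least $|Z|/b$ members. If it is lopsided, stop, since its score exceeds $|Z|/(3b)\ge b^r$. Otherwise split it. If we never stop early, we obtain $b$ leaves, each of size at least
$$\eta|Z|/(6b)\ge(6b^2/\eta)^{r-1}.$$
Applying induction to each of them proves the claim.

Let $T$ be the tree grown from the root with $r=j$, and set $g(u)=\mathbb E\,T(u)$. A decision tree has degree at most its depth, so $g$ has degree at most $\Delta$ and satisfies item 1.

For item 2, fix an arbitrary input $u$ and a coordinate $i$. During the construction, the leaf reached by $u$ is split at most $\Delta$ times. Each time, conditioned on all earlier choices, coordinate $i$ is chosen with probability at most $2/(\eta L)$. If it is never chosen, flipping $u_i$ does not affect $T(u)$. Otherwise $T(u)$ changes by at most $2$. ∎

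*Proof of Theorem 6.* Replacing $d$ by $\min(d,\lfloor n^{1/1000}\rfloor)$ changes $\log d$ by at most a constant factor. We may therefore assume $\log^2n\le d\le n^{1/1000}$. Set
$$s=\sqrt{\log n\log d},\qquad\eta_0=2^{-s},\qquad b=\lfloor\sqrt d\rfloor,\qquad j=\Big\lfloor\frac{\log n}{12s}\Big\rfloor.$$
Then $\log d\le s\le(\log n)/31$ and $2\le j\le d^{1/4}$. It follows that
$$jb+\log 2n\le d,\qquad(24b^2/\eta_0)^j\le2^{3sj}\le n^{1/4},\qquad b^{j-1}=2^{\Omega(s)}.$$
Also $\log n=2^{o(s)}$.

Let $\rho$ be either distance. For every pair with $\rho(x,y)=\eta n>0$, we construct a real polynomial $\varphi$ of degree at most $d$ that is $1$-Lipschitz for $\rho$ and satisfies
$$|\varphi(x)-\varphi(y)|\ge\eta\cdot2^{\Omega(s)}.\tag{1}$$
Using these polynomials as the coordinates of a map into $\ell_\infty$ proves the theorem.

*Edit distance, $\eta<\eta_0$.* Take $\varphi(u)=u_i$, where $x_i\ne y_i$. The separation is $1\ge\eta2^s$.

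*Edit distance, $\eta\ge\eta_0$.* Use Lemma 5 with $R=\lceil n^{1/4}\rceil$, noting that $\eta n\ge12R^2$. For each far block $k$, apply Lemma 7 to its $R$ windows in $x$ and its $R$ windows in $y$, with parameter $\eta/4$. Let $g_k$ be the resulting polynomial, and put $g_k=0$ for the other blocks. Then $\varphi=G$ is $1$-Lipschitz, and
$$\varphi(x)-\varphi(y)\ge\frac1{4R}\cdot\frac{\eta R}2\cdot b^j=\eta b^j/8.$$

*Shift distance, $\eta<\eta_0$.* We use halving, as in Vishkin's deterministic sampling [20]. Start with the list of all $n$ rotations of $x$ and all $n$ rotations of $y$. While rotations of both strings remain, choose a coordinate on which the list is not constant, and keep the smaller side.

This fixes at most $\log 2n$ coordinates. The resulting pattern matches at least one rotation of one string and no rotation of the other. Let $\varphi(u)$ be the number of rotations of $u$ that match it, divided by $\log 2n$. This function is rotation-invariant and changes by at most $1$ when a bit is flipped. Its separation is at least $1/\log 2n\ge\eta2^s/\log 2n$.

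*Shift distance, $\eta\ge\eta_0$.* Apply Lemma 7 to the two lists of rotations, with $L=n$ and $M=2n$. Writing $\sigma$ for rotation by one position, put
$$\varphi(u)=\frac\eta{4\Delta}\sum_{\tau\in[n]}g(\sigma^\tau u).$$
This function is rotation-invariant. By item 2 of Lemma 7, it changes by at most $1$ when a bit is flipped. Since $\Delta=O(b\log n)$, its separation is at least $\eta b^j/(4\Delta)=\Omega(\eta b^{j-1}/\log n)$.

Inequality (1) holds in all four cases. ∎

## 4. LOWER BOUNDS

We prove the following two theorems from one family of strings.

**Theorem 8 (Lower Bound for $\ell_1$).** *Every embedding of $\mathrm{ed}$ or $\mathrm{sh}$ on $\{0,1\}^n$ into $\ell_1$ of degree at most $d$ has distortion $\Omega(n/(d^8\log^9n))$.*

**Theorem 9 (Lower Bound for Every Norm).** *There is an absolute constant $C$ such that every embedding of $\mathrm{ed}$ or $\mathrm{sh}$ on $\{0,1\}^n$ into a normed space, of degree at most $d$, has distortion*
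$$D\ge\frac{n^{1-1/m}}{(Cd^2)^m\log n}\qquad\text{for every integer }m\ge1.$$
*In particular, $D\ge n/2^{O(\sqrt{\log n\log 2d})}$. For constant $d$, we also have $D=\Omega(n/\log^{d+4}n)$.*

### 4.1 The Hard Strings

Fix distinct primes $p_0,\dots,p_{m-1}$ with product $Q\ge2n$ and maximum $P$. Fix an integer $q\ge1$ and let $w=mq$. For $t\in[m]$, let $A_t$ be the set of residue classes modulo $wp_t$ whose elements are congruent to $t$ modulo $m$. Thus $|A_t|=qp_t$. We call these classes *combs*. The combs in $A=\bigcup_tA_t$ partition $\mathbb Z$.

For $a\in\prod_tA_t$, let $z^a\in\{0,1\}^{\mathbb Z}$ be the indicator of $a_0\cup\dots\cup a_{m-1}$. Write $W_\tau(z)=z_\tau z_{\tau+1}\cdots z_{\tau+n-1}$. The hard pair is
$$x^a=W_0(z^a),\qquad y^a=W_{wn}(z^a).$$

**Example 1.** *Take $m=2$, $q=1$ and $(p_0,p_1)=(2,3)$. The combs $0\bmod4$ and $1\bmod6$ give the sequence that repeats $110010011000$.*

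We first show that the two strings are far apart. We allow a power $\gamma$ of the distance for later use.

**Lemma 10.** *Let $\rho\in\{\mathrm{ed},\mathrm{sh}\}$.*

1. *For every $a$, we have $\rho(x^a,y^a)\ge n/(2wP)-2$.*
2. *Let $B\ge1$. Suppose that every steady $f:\{0,1\}^n\to X$ of degree at most $d$ satisfies $\|f(x^a)-f(y^a)\|\le B$ for some $a$. Then for $0<\gamma\le1$, every embedding of $\rho^\gamma$ into $X$ of degree at most $d$ has distortion at least $n^\gamma/(8wPB)$.*

*Proof.* Suppose $x^a$ and $y^a$ share a substring of length $2wP$. Then $z^a_{i+\delta}=z^a_i$ for all $i$ in an interval of that length, where $0<\delta<(w+1)n\le wQ$.

For each $t$, the interval contains two consecutive elements $i$ and $i+wp_t$ of the comb $a_t$. Their translates by $\delta$ both hold a one and are congruent modulo $m$, so they lie in a single comb $a_{t'}$. Hence $wp_{t'}$ divides $wp_t$, which forces $t'=t$. It follows that $wp_t$ divides $\delta$. Since this holds for every $t$, we get $wQ\mid\delta$, a contradiction.

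Now take $\lfloor n/(2wP)\rfloor$ disjoint substrings of $x^a$, each of length $2wP$. In any alignment with $y^a$, each of them contains an edit. In a comparison with a rotation of $y^a$, each contains a mismatch, except possibly the one that spans the wrap-around point. This proves item 1.

For item 2, we may assume $n\ge8wP$, since otherwise the claimed bound is below $1$. Then $\rho(x^a,y^a)^\gamma\ge n^\gamma/(4wP)$. Rescale an embedding of distortion $D$ so that
$$\frac{\rho(u,v)^\gamma}{2D}\le\|f(u)-f(v)\|\le\frac{\rho(u,v)^\gamma}2.$$
It is now steady, so $B\ge n^\gamma/(8wPD)$. ∎

Next we separate the contributions of the combs. Fix a steady $f$ of degree at most $d$. For $I\subseteq[m]$, let $z^{a,I}$ be the indicator of $\bigcup_{t\in I}a_t$. For $J\subseteq[m]$, put $Q_J=\prod_{t\in J}p_t$ and
$$F_J(a,\tau)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}f\big(W_\tau(z^{a,I})\big),\qquad c^J_\tau(a)=F_J(a,\tau+1)-F_J(a,\tau).$$
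Both quantities depend on $a$ only through $(a_t)_{t\in J}$.

**Lemma 11.** *The function $F_J(a,\cdot)$ has period $wQ_J$, and*
$$f(y^a)-f(x^a)=\sum_{1\le|J|\le d}\big(F_J(a,wn)-F_J(a,0)\big).\tag{2}$$
*Moreover, for each $\tau$ there is a map $h_\tau:\{0,1\}^A\to X$ of degree at most $d$, with values of norm at most $1$, in which the coefficient of $\prod_{t\in J}\beta_{a_t}$ is $c^J_\tau(a)$ for all $J$ and $a$.*

*Proof.* For $I\subseteq J$, the sequence $z^{a,I}$ has period $wQ_J$. This gives the first assertion.

For $\beta\in\{0,1\}^A$, let $z(\beta)$ be the sequence that takes the value $\beta_\alpha$ throughout each comb $\alpha$. Define
$$h_\tau(\beta)=f\big(W_{\tau+1}(z(\beta))\big)-f\big(W_\tau(z(\beta))\big).$$
Each symbol of $z(\beta)$ is one of the variables, so $h_\tau$ has degree at most $d$. The two windows differ by a slide, so $\|h_\tau(\beta)\|\le1$.

By Möbius inversion, the coefficient of $\prod_{\alpha\in S}\beta_\alpha$ in $h_\tau$ is $\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}h_\tau(\mathbf 1_{S'})$. For $S=\{a_t:t\in J\}$ this equals $c^J_\tau(a)$.

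Möbius inversion also gives $f(W_\tau(z^a))=\sum_JF_J(a,\tau)$. The term $F_\emptyset$ does not depend on $\tau$. Neither does $F_J$ when $|J|>d$, because then $c^J_\tau=0$ for all $\tau$. This proves (2). ∎

### 4.2 The Lower Bound for $\ell_1$

*Proof of Theorem 8.* Take the primes of Lemma 3(1), and let $q=49d^4m^2P$. Let $f$ be a steady map into $\ell_1$ of degree at most $d$, and choose $a$ uniformly at random.

By periodicity, we can pass from $F_J(a,0)$ to $F_J(a,wn)$ in fewer than $wQ_J$ steps. Hence
$$\|F_J(a,wn)-F_J(a,0)\|\le\sum_{\tau\in[wQ_J]}\|c^J_\tau(a)\|.$$
For nonempty $J$, apply Lemma 2 to each $h_\tau$ and the sets $(A_t)_{t\in J}$. The expectation of the right side is at most
$$wQ_J\prod_{t\in J}\frac{7d^2}{\sqrt{qp_t}}=w\prod_{t\in J}7d^2\sqrt{p_t/q}\le w\,m^{-|J|}.$$
Summing over $J$ in (2) gives
$$\mathbb E_a\|f(y^a)-f(x^a)\|\le w\big((1+1/m)^m-1\big)\le2w.$$

Thus Lemma 10 applies with $B=2w$, and the distortion is at least $n/(16w^2P)$. Finally,
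$$w^2P=O(d^8m^6P^3)=O(d^8\log^9n).\qquad∎$$

### 4.3 The Lower Bound for Every Norm

Lemma 2 is not available in a general norm. We use cancellation between different steps instead. By the Chinese Remainder Theorem, each Fourier coefficient of the sequence of steps has exactly the form bounded in Lemma 1.

*Proof of Theorem 9.* Take $q=1$, so that $w=m$, and fix any $a$. We show that every steady $f$ of degree at most $d$ satisfies
$$\|f(y^a)-f(x^a)\|\le B:=m(1+\ln Q)\cdot\min\{(9d^2)^m,\ (9md^2)^d\}.\tag{3}$$
By composing $f$ with a norm-one linear functional that attains the norm of $f(y^a)-f(x^a)$, we may assume that $f$ is real-valued.

Fix a nonempty $J$. The function $\Phi(k)=F_J(a,mk)$ is well defined on $\mathbb Z_{Q_J}$. Write $a-mk$ for the tuple of combs translated by $-mk$. Moving the window forward by $mk$ has the same effect as this translation, so
$$\Phi(k+1)-\Phi(k)=\sum_{r\in[m]}c^J_r(a-mk).\tag{4}$$

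The comb $a_t-mk$ depends only on $k\bmod p_t$, and this correspondence is a bijection from $\mathbb Z_{p_t}$ to $A_t$. By the Chinese Remainder Theorem, $k\mapsto(a_t-mk)_{t\in J}$ is a bijection from $\mathbb Z_{Q_J}$ to $\prod_{t\in J}A_t$. Under this bijection, every character of $\mathbb Z_{Q_J}$ is a product of functions of modulus one on the individual sets $A_t$.

Let $\omega=e^{2\pi i/Q_J}$. The complex case of Lemma 1, applied to $h_r$, now gives
$$\Big|\sum_{k\in\mathbb Z_{Q_J}}c^J_r(a-mk)\,\omega^{-\xi k}\Big|\le(8d^2)^{|J|}\qquad\text{for every }\xi\text{ and }r.$$
Put $\widehat\Phi(\xi)=Q_J^{-1}\sum_k\Phi(k)\omega^{-\xi k}$. Taking Fourier coefficients in (4) yields
$$|\omega^\xi-1|\,|\widehat\Phi(\xi)|\le m(8d^2)^{|J|}/Q_J.$$
For $0<\xi<Q_J$, we have $|\omega^\xi-1|\ge4\min(\xi,Q_J-\xi)/Q_J$. Fourier inversion therefore gives
$$|\Phi(n)-\Phi(0)|\le2\sum_{\xi\ne0}|\widehat\Phi(\xi)|\le\frac{m(8d^2)^{|J|}}2\sum_{\xi=1}^{Q_J-1}\frac1{\min(\xi,Q_J-\xi)}\le m(1+\ln Q)(8d^2)^{|J|}.$$

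The sum of $(8d^2)^{|J|}$ over $|J|\le d$ is at most both $(1+8d^2)^m$ and $(1+8md^2)^d$. Together with (2), this proves (3). Lemma 10 then gives $D\ge n/(8mPB)$.

With the primes of Lemma 3(2), we have $P\le2^{m+2}n^{1/m}$ and $\ln Q=O(m^2+\log n)$. Hence
$$8mPB\le n^{1/m}(Cd^2)^m\log n$$
for an absolute constant $C$, which is the first claim. Choosing $m=\lceil\sqrt{\log n/\log 2d}\,\rceil$ makes the right side $2^{O(\sqrt{\log n\log 2d})}$.

For constant $d$, use the primes of Lemma 3(1) and the second term of the minimum in (3). This gives $8mPB=O(\log^{d+4}n)$. ∎

The lower bound of [1] is also stated for powers of edit distance. Ours extends in the same way, and it limits randomized embeddings that read few symbols per output.

**Corollary 12.** *Let $\rho\in\{\mathrm{ed},\mathrm{sh}\}$.*

1. *For $0<\gamma\le1$, an embedding of $\rho^\gamma$ of degree at most $d$ has distortion $\Omega(n^\gamma/(d^8\log^9n))$ in $\ell_1$. In any normed space, it has distortion at least $n^\gamma/2^{O(\sqrt{\log n\log 2d})}$.*
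2. *Let $\psi:\{0,1\}^n\to\Sigma^k$ be a random map, with $\Sigma$ finite, in which each output symbol is computed by at most $d$ adaptive queries. If $\mathbb E\,\mathrm{Ham}(\psi(x),\psi(y))$ approximates $\rho(x,y)$ up to scaling with distortion $D$, then $D=\Omega(n/(d^8\log^9n))$.*

*Proof.* For item 1, use Lemma 10 with the given $\gamma$ in the two preceding proofs.

For item 2, define $f(u)$ to have the coordinate $\frac12\Pr[\psi=\psi_0]\cdot\mathbf 1[\psi_0(u)_i=c]$ for every outcome $\psi_0$, position $i$ and symbol $c$. This map has degree at most $d$, and $\|f(x)-f(y)\|_1=\mathbb E\,\mathrm{Ham}(\psi(x),\psi(y))$. Apply Theorem 8. ∎

## 5. CONCLUSIONS AND OPEN QUESTIONS

Near-linear distortion persists through all subpolynomial degrees and in all norms. For $d\ge\log^2n$, our bounds determine the logarithm of the factor saved over distortion $n$ up to a constant factor, for binary edit distance in $\ell_1$ and for both distances in general norms.

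Several questions remain.

- For $\ell_1$ and $d\le n^{1/3}$, our bounds place the exponent of $d$ between $1$ and $8$. What is its value, and does the shift distance have a corresponding upper bound?
- Degree two forces distortion $\Omega(n)$, while our bounds for larger constant degrees lose logarithmic factors. Is distortion $o(n)$ possible at some constant degree?
- Our lower bounds compare the two feature vectors by a norm, whereas the sketching bound of [1] allows an arbitrary decoder. Does that bound extend to random polynomial sketches of constant degree?

## 6. REFERENCES

[1] A. Andoni, A. Goldberger, A. McGregor, and E. Porat. Homomorphic fingerprints under misalignments: Sketching edit and shift distances. In *STOC*, 2013.

[2] A. Andoni, P. Indyk, and R. Krauthgamer. Earth mover distance over high-dimensional spaces. In *SODA*, 2008.

[3] A. Andoni, R. Krauthgamer, and K. Onak. Polylogarithmic approximation for edit distance and the asymmetric query complexity. In *FOCS*, 2010.

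[4] Z. Bar-Yossef, T. S. Jayram, R. Krauthgamer, and R. Kumar. Approximating edit distance efficiently. In *FOCS*, 2004.

[5] E. Boyle, I. Dinur, N. Gilboa, Y. Ishai, N. Keller, and O. Klein. Locality-preserving hashing for shifts with connections to cryptography. arXiv:2201.03041, 2022.

[6] S. Burkhardt and J. Kärkkäinen. Better filtering with gapped $q$-grams. *Fundamenta Informaticae*, 56, 2003.

[7] M. Charikar and R. Krauthgamer. Embedding the Ulam metric into $\ell_1$. *Theory of Computing*, 2, 2006.

[8] A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 178, 2020.

[9] F. A. Grünbaum and C. C. Moore. The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. *Acta Crystallographica A*, 51, 1995.

[10] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford University Press.

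[11] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334, 2006.

[12] R. Krauthgamer and Y. Rabani. Improved lower bounds for embeddings into $L_1$. In *SODA*, 2006.

[13] J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics*, 1, 1930.

[14] H. Lodhi, C. Saunders, J. Shawe-Taylor, N. Cristianini, and C. Watkins. Text classification using string kernels. *Journal of Machine Learning Research*, 2, 2002.

[15] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

[16] OpenAI. Edit distance in $\ell_1$: Matching bounds up to constants in the exponent. Preprint, github.com/openai/math, 2026.

[17] OpenAI. Finite-circle obstructions, binary codes, and histogram embeddings for edit distance. Preprint, github.com/openai/math, 2026.

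[18] R. Ostrovsky and Y. Rabani. Low distortion embeddings for edit distance. *Journal of the ACM*, 54(5), 2007.

[19] E. Ukkonen. Approximate string-matching with $q$-grams and maximal matches. *Theoretical Computer Science*, 92, 1992.

[20] U. Vishkin. Deterministic sampling: A new technique for fast pattern matching. *SIAM Journal on Computing*, 20, 1991.
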